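# PREDICTION OF THE MEAN MARK FROM MANY EXPLANATORY VARIABLES: HOW LARGE A LOCAL PARAMETRIC MODEL MAY BE

Claude

*Autonomous unpublished manuscript*

We consider a Poisson process with intensity of order $n$ on a cube. Its marks are location-dependent, conditionally independent and of bounded covariance. The mean of a dependent variable is a known function $g$ of the means of $K$ explanatory variables. For fixed $K$, Mrkvička, Goreaud and Chadœuf found the bias and the variance of the kernel plug-in estimator. We let $K$ grow, assuming that the field of means is $s$-Hölder and that $g$ is $\gamma$-Hölder, $\gamma>1$, with Euclidean Hölder norms bounded independently of $K$. We construct estimators which keep the first-order behaviour of the fixed-dimensional plug-in estimator (i) for $K=o(n^{1-1/\gamma})$, from the explanatory variables alone, and (ii) for $K=o(n)$, if $\gamma>s$ and the dependent variable is also used. These conditions cannot be weakened if the result is to hold for all such models and all values of the variance bounds. We also find, up to constants and for every $K$, the minimax integrated risk for the least favourable $g$, with and without the dependent variable.

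*Keywords:* marked Poisson process, mean mark estimation, delta method, bias reduction, growing dimension, minimax rate

*Classification:* 62M30, 62G08, 62C20

## 1. INTRODUCTION

A forest inventory or a soil survey produces a marked point process. Each location $x_i$ carries a dependent variable $l_i$, such as the volume of a tree, and a vector $M_i$ of $K$ explanatory variables. Their means $m(x)$ and $\theta(x)$ vary in space, and a local model links them by $m(x)=g(\theta(x))$. To predict $m$, one can (i) smooth the $l_i$, (ii) smooth the $M_i$ and insert the result $\hat\theta(x)$ in $g$, or (iii) insert it in the uniformly minimum variance unbiased (UMVU) estimator of the local model.

Mrkvička, Goreaud and Chadœuf [9] compared these estimators, denoted $m_1,m_2,m_3$, for a stationary Poisson process in the plane. Their central result, [9, Lemma 2.2], is a delta method for fixed $K$. To first order, the error of $m_2$ is

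$$\Lambda(x)=g'(\theta(x))^t\big(\hat\theta(x)-\theta(x)\big). \tag{1.1}$$

The model thus replaces the variance of $l$ by $g'^tC_xg'$, where $C_x$ is the covariance matrix of $M$, and the latter can be much smaller. For parameters of fixed dimension there is also a theory of local likelihood [4], and exact minimax constants are known in the scalar case [3].

Local models often have many inputs, and then the plug-in estimator fails. In the setting of [9], with about $n$ points and the optimal bandwidth order $n^{-1/6}$, it can fail as soon as $K$ is of order $n^{1/3}$ (Section 3). For i.i.d. observations the remedy is bias reduction, which goes back to Ibragimov, Nemirovski and Khasminskii (see [10]). Sharp rates were obtained by Koltchinskii and Zhilova [8] and Koltchinskii and Li [7]; see [1] for recent work. With $N$ observations and $g$ of smoothness $\gamma$, the critical dimension is $N^{1-1/\gamma}$. Applied to the $N\asymp n^{2/3}$ marks in one kernel window, this suggests the limit $K=o(n^{(2/3)(1-1/\gamma)})$.

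We show that the true limit is larger, and we determine it. Let $\theta$ and $g$ have Hölder smoothness $s>0$ and $\gamma>1$, with norms and mark covariances bounded independently of $K$.

- An estimator based on the explanatory variables has the first-order error (1.1) whenever $K=o(n^{1-1/\gamma})$. The total number of points counts, and $K$ may exceed the number of points in a kernel window.
- If $\gamma>s$, an estimator which also uses the dependent variable has the first-order error (1.1) whenever $K=o(n)$.
- Neither range can be extended uniformly over the models, for all values of the variance bounds. If $\gamma\le s$, the dependent variable does not extend the first range.

These are Theorems 2.6 and 2.12. Theorem 2.11 gives the minimax rates for all $K$, and so extends the comparison of three estimators in [9] to all estimators.

Several tools are borrowed. The Taylor expansion with one independent subsample per argument is that of [7]. We combine it with a truncation of products of resolution levels, due to Smolyak [13] and used for integral functionals in [6, 12]. Our second estimator is a control-variate construction, related in spirit to parametrically guided regression [5]. The idea of letting $g$ read bits of a codeword, used in Lemma 2.10, comes from [10] and [8].

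Section 2 contains the general results, and Section 3 an example.

## 2. GENERAL CASE

### 2.1. Statistical framework

Let $X$ be a Poisson process on $W=[0,1]^d$ with intensity $n\lambda(x)$, where $\lambda$ is unknown. Given $X$, the marks $(l_i,M_i)\in\mathbb R\times\mathbb R^K$ are independent, and the law of each depends only on its location $x_i$. At location $x$, the means are $m(x)$ and $\theta(x)$, and $M$ has covariance matrix $C_x$. We assume $m=g\circ\theta$ for a known $g:\mathbb R^K\to\mathbb R$. The dependence between $l_i$ and $M_i$ is arbitrary, so the case $M_i=M(l_i)$ of [9] is included.

Vectors carry the Euclidean norm, and derivatives the corresponding operator norm. For $\alpha>0$ and $k=\lceil\alpha\rceil-1$, let $\|F\|_\alpha$ be the maximum of the suprema of the norms of $F,F',\dots,F^{(k)}$ and of the $(\alpha-k)$-Hölder constant of $F^{(k)}$.

Fix $s>0$, $\gamma>1$, $L\ge1$ and $v\ge\sigma^2\ge1$. A *model* is a choice of $\lambda$, $g$ and mark distributions such that

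- $1/L\le\lambda\le L$,
- $C_x\le\sigma^2I$ and $\operatorname{var}(l)\le v$ at every location,
- $\|\theta\|_s\le L$ and $\|g\|_\gamma\le L$.

Only second moments are required. The condition on $\theta$ says that $\|z^t\theta\|_s\le L$ for every unit vector $z$. This controls the bias of (1.1) whatever the direction of $g'$.

We write

$$a=\frac{s}{2s+d},\qquad \rho=n^{-a},\qquad J=\lceil\gamma\rceil-1,\qquad \nu=\min(1,\gamma-1),\qquad\beta=\min(s,\gamma).$$

The setting of [9] is $d=s=2$, where $\rho=n^{-1/3}$. Throughout, $n$ is large. Positive constants $c,C$ may depend on the fixed quantities, but never on $n$, $K$, $x$ or the model.

The minimax integrated mean squared error (IMSE) is

$$R_{lM}(n,K)=\sup_g\ \inf_{\hat m}\ \sup\ E\int_W(\hat m-m)^2,$$

where the inner supremum is over the models with the given $g$. We define $R_M(n,K)$ in the same way for estimators which use only the pairs $(x_i,M_i)$.

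### 2.2. The problem in the i.i.d. case

Suppose for a moment that $\theta$ is constant and that $N$ marks are observed. The method of [7] expands $g$ around a pilot estimator $\tilde\theta$. It estimates each term $g^{(j)}(\tilde\theta)[\theta-\tilde\theta,\dots,\theta-\tilde\theta]$ by replacing the $j$ copies of $\theta$ with independent sample means. Under moment conditions and for $K\lesssim N$, the error is of order $N^{-1/2}+(K/N)^{\gamma/2}$.

With location-dependent marks the sample means become local averages. Narrow windows make the products too variable, and wide windows bias them. We shall therefore use all window sizes together.

### 2.3. The problem for location-dependent marks

Fix $x\in W$. Let $\hat\theta(x)=\sum_iw_iM_i$ be a linear smoother whose weights depend only on $x$ and $X$. We assume that, for a fixed constant $C_0$,

$$\sum_i|w_i|\le C_0,\qquad E\Big[\Big|\sum_iw_i\theta(x_i)-\theta(x)\Big|^2+\sum_iw_i^2\Big]\le C_0\rho^2. \tag{2.1}$$

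Thus $\hat\theta$ has error $O(\rho)$ in each fixed direction. Kernel and polynomial weights with this property are given below. We look for an estimator $\hat m$ such that

$$E\big(\hat m(x)-m(x)-\Lambda(x)\big)^2=o(\rho^2). \tag{2.2}$$

**Local fits.** Let $1/\log n\le p\le1/2$. Label the points independently of each other and of the data. Label $0$ has probability $p_0=p$, and each label $j=1,\dots,J$ has probability $p_j=(1-p)/J$.

Given values $Y_i$, fit a polynomial of degree $\lceil\max(s,\gamma)\rceil$ by least squares to the points of label $j$ in the dyadic cube of side $2^{-k}$ containing $x$. Denote its value at $x$ by $S^j_kY$. For a function $F$, we write $S_k^jF$ when $Y_i=F(x_i)$. We use only levels $k\ge0$ with $2^{k(2\beta+d)}\le n$.

**The pilot.** Suppose $K\le pn$. Let $k_0\le k_*$ be the largest integers with $2^{k_0(2s+d)}\le pn/K$ and $2^{k_*(2s+d)}\le n$. Put $\varepsilon=(K/(pn))^a$ and $N_0=pn2^{-k_0d}$. Then

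$$2^{-k_0s}\asymp\varepsilon,\qquad K/N_0\le\varepsilon^2\le 1,\qquad 2^{-k_*s}\asymp\rho,\qquad 2^{k_*d}/n\le\rho^2. \tag{2.3}$$

Define

$$\tilde\theta=S^0_{k_0}\big(M\,1\{|M|\le\sqrt{N_0}\}\big),\qquad u=g'(\tilde\theta),\qquad r(y)=m(y)-u^t\theta(y).$$

We estimate the two terms of $m(x)=u^t\theta(x)+r(x)$ separately. For the first we use $u^t\check\theta$, where

$$\check\theta=\sum_i\zeta_iw_iM_i,\qquad \zeta_i=\frac{1\{x_i\text{ has a nonzero label}\}}{1-p}.$$

**Estimation of $r(x)$ from the explanatory variables.** Let $\kappa=k_*-k_0$. For $1\le j\le J$ put

$$\Delta^j_0=S^j_{k_0}M-\tilde\theta,\qquad \Delta^j_k=S^j_{k_0+k}M-S^j_{k_0+k-1}M\quad(1\le k\le\kappa).$$

Summing over nonnegative indices, define

$$T_j=\sum_{k_1+\dots+k_j\le\kappa}g^{(j)}(\tilde\theta)\big[\Delta^1_{k_1},\dots,\Delta^j_{k_j}\big],\qquad 
\hat r_5=g(\tilde\theta)-u^t\tilde\theta+\sum_{j=2}^J\frac{T_j}{j!}.$$

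The restriction on the indices pairs a narrow window in one argument with wide windows in the others.

**Estimation of $r(x)$ with the dependent variable.** For a side $b=2^{-k}$ to be chosen, put $\hat r_6=S^1_k(l-u^tM)$.

Continuing the numbering of [9], our estimators are

$$m_5(x)=u^t\check\theta+\hat r_5,\qquad m_6(x)=u^t\check\theta+\hat r_6.$$

Both are set to zero outside the event $\Omega$ of Lemma 2.1 below. Averaging over the labels removes the randomization and, by Jensen's inequality, preserves (2.2) and all risk bounds.

### 2.4. Asymptotic behaviour of $m_5$ and $m_6$

Let $\mathcal X$ be the $\sigma$-field of the labelled locations. Let $\mathcal G$ be generated by $\mathcal X$ and the marks of label $0$.

**The local fits and the pilot.**

**Lemma 2.1.** Let $\Omega\in\mathcal X$ be the event that, for all $x,j,k$, the fit is unique and $S^j_kY=\sum_i\pi_iY_i$ with

$$\sum_i|\pi_i|\le C_1,\qquad \max_i|\pi_i|\le C_12^{kd}/(p_jn). \tag{2.4}$$

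For a suitable $C_1$ we have $P(\Omega^c)\le Cn^{-2}$. The same holds for fits to all points of $X$, with $p_j$ replaced by $1$. The constants do not depend on $\sigma$ or $v$.

*Proof.* Map a dyadic cube of side $2^{-k}$ onto $[0,1]^d$, and let $U$ be the vector of monomials in the new coordinates, starting with $1$. Put $N=p_jn2^{-kd}$ and $\Gamma=N^{-1}\sum U(x_i)U(x_i)^t$, the sum being over the points of label $j$ in the cube. Then $E\Gamma\ge2cI$, and the entries of $E\Gamma$ are at most $L$. Bernstein's inequality for Poisson sums gives $\|\Gamma-E\Gamma\|\le c$ outside an event of probability $Ce^{-c'N}$.

When this bound holds, $\pi_i=N^{-1}U(x)^t\Gamma^{-1}U(x_i)=O(1/N)$, and the number of points is $N\Gamma_{11}=O(N)$. This gives (2.4). There are $O(n)$ cubes and $N\ge cn^{2\beta/(2\beta+d)}/\log n$, so a union bound completes the proof. □

The fits reproduce polynomials. Hence, on $\Omega$, for $\alpha\in\{s,\gamma\}$ and $F$ with values in any Euclidean space,

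$$|S^j_kF-F(x)|\le C\|F\|_\alpha2^{-k\alpha},\qquad\sum_i\pi_i^2\le C2^{kd}/(p_jn). \tag{2.5}$$

We call *polynomial weights* the weights of the fit to all points at the largest level with $2^{k(2s+d)}\le n/\sigma^2$. They are replaced by zero if the fit is not unique or (2.4) fails. By Lemma 2.1 and (2.5), they satisfy (2.1) for every model and every $x$, and they give

$$E\Lambda(x)^2\le C_*\sigma^{4a}\rho^2, \tag{2.6}$$

where $C_*$ does not depend on $\sigma$ or $v$.

**Lemma 2.2.** On $\Omega$, for every $q>0$, we have $E(|\tilde\theta-\theta(x)|^q\mid\mathcal X)\le C_q\varepsilon^q$.

*Proof.* We condition on $\mathcal X$ and may assume $q\ge2$. We have $E|M_i|^2\le CK$, and $E(z^tM_i)^2\le C$ for unit vectors $z$. By the Cauchy–Schwarz and Markov inequalities, truncation changes the mean of $M_i$ by at most

$$C\,P(|M_i|>\sqrt{N_0})^{1/2}\le C(K/N_0)^{1/2}\le C\varepsilon.$$

With (2.3)–(2.5), this bounds the bias of $\tilde\theta$ by $C\varepsilon$.

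The centred pilot is a sum of independent centred vectors $Z_i$ with $\sum E|Z_i|^2\le CK/N_0\le C\varepsilon^2$ and $|Z_i|\le CN_0^{-1/2}\le C\varepsilon$. Rosenthal's inequality in Hilbert space [11] states that

$$E\Big|\sum Z_i\Big|^q\le C_q\Big[\Big(\sum E|Z_i|^2\Big)^{q/2}+\sum E|Z_i|^q\Big],$$

with a constant free of the dimension. The right side is $O(\varepsilon^q)$. □

**The linear part.**

**Lemma 2.3.** Under (2.1),

$$E\Big[1_\Omega\big(u^t(\check\theta-\theta(x))-\Lambda(x)\big)^2\Big]\le C\rho^2(p+\varepsilon^{2\nu}).$$

*Proof.* With $u_0=g'(\theta(x))$, the difference equals

$$u_0^t(\check\theta-\hat\theta(x))+(u-u_0)^t(\check\theta-\theta(x)).$$

Given the data, the $\zeta_i$ are independent, with mean $1$ and variance at most $2p$. So the first term has second moment at most $2pE\sum w_i^2(u_0^tM_i)^2\le Cp\rho^2$.

Given $\mathcal G$, the second term has second moment at most $|u-u_0|^2A$, where

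$$A=\Big|\sum\zeta_iw_i\theta(x_i)-\theta(x)\Big|^2+4\sigma^2\sum w_i^2.$$

The variable $A$ is $\mathcal X$-measurable. Averaging over the labels and using (2.1) gives $EA\le C\rho^2$. Finally $|u-u_0|\le L|\tilde\theta-\theta(x)|^\nu$, so $E(|u-u_0|^2\mid\mathcal X)\le C\varepsilon^{2\nu}$ on $\Omega$ by Lemma 2.2. □

**Point convergence of $\hat r_5$.**

**Lemma 2.4.** On $\Omega$,

$$E\big((\hat r_5-r(x))^2\mid\mathcal X\big)\le C\big(\varepsilon^{2\gamma}+\rho^2/\log n\big).$$

*Proof.* We first condition on $\mathcal G$, and put $\bar\varepsilon=\varepsilon+|\tilde\theta-\theta(x)|$. Let $\delta^j_k$ be the conditional mean of $\Delta_k^j$ for $k\le\kappa$, and let $\delta^j_{\kappa+1}=\theta(x)-S^j_{k_*}\theta$. By (2.3) and (2.5),

$$\sum_{k=0}^{\kappa+1}\delta^j_k=\theta(x)-\tilde\theta,\qquad|\delta^j_k|\le C\bar\varepsilon\,2^{-ks}. \tag{2.7}$$

Since $p_j\ge1/(2J)$ and $K2^{k_0d}/n\le\varepsilon^2$, we also have

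$$\|\operatorname{cov}\Delta^j_k\|\le C2^{(k_0+k)d}/n,\qquad E|\Delta^j_k|^2\le C\bar\varepsilon^2\,2^{kd}. \tag{2.8}$$

Fix $2\le j\le J$ and write $A=g^{(j)}(\tilde\theta)$. For independent vectors $Z_1,\dots,Z_j$, the Efron–Stein inequality gives

$$\operatorname{var}A[Z_1,\dots,Z_j]\le L^2\sum_i\|\operatorname{cov}Z_i\|\prod_{i'\ne i}E|Z_{i'}|^2.$$

The arguments of each summand of $T_j$ have different labels, so they are conditionally independent. By (2.8), the summand has variance at most

$$C\bar\varepsilon^{2j-2}\,2^{(k_0+k_1+\dots+k_j)d}/n\le C\bar\varepsilon^{2j-2}\rho^2.$$

Its mean is $A[\delta^1_{k_1},\dots,\delta^j_{k_j}]$. By (2.7), the sum of these expressions over all of $\{0,\dots,\kappa+1\}^j$ is

$$t_j=A[\theta(x)-\tilde\theta,\dots,\theta(x)-\tilde\theta].$$

An index omitted from $T_j$ has $k_1+\dots+k_j>\kappa$, so its term is at most $C\bar\varepsilon^j2^{-\kappa s}\le C\bar\varepsilon^j\rho/\varepsilon$ in absolute value. There are $O((\log n)^j)$ indices, and $\bar\varepsilon\ge\varepsilon$. Minkowski's inequality therefore gives

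$$E\big((T_j-t_j)^2\mid\mathcal G\big)^{1/2}\le C(\log n)^j\,\bar\varepsilon^j\rho/\varepsilon.$$

By Taylor's formula, $r(x)$ differs from $g(\tilde\theta)-u^t\tilde\theta+\sum_{j=2}^Jt_j/j!$ by at most $L\bar\varepsilon^\gamma$. Lemma 2.2 and $\varepsilon\le1$ now yield

$$E\big((\hat r_5-r(x))^2\mid\mathcal X\big)\le C\varepsilon^{2\gamma}+C\rho^2\varepsilon^2(\log n)^{2J}.$$

If $\varepsilon\le(\log n)^{-J-1}$, the last term is at most $C\rho^2/\log n$. Otherwise it is at most $C\varepsilon^{2\gamma}$, because $\rho$ is a negative power of $n$. □

**Point convergence of $\hat r_6$.** Subtracting $u^t\theta$ removes the leading roughness of $m$. The remainder can then be smoothed over a wider window.

**Lemma 2.5.** On $\Omega$, with $b=2^{-k}$,

$$E\big((\hat r_6-r(x))^2\mid\mathcal X\big)\le C\Big(b^{2\gamma}+b^{2s}\big(\varepsilon+b^{\min(s,1)}\big)^{2\nu}+\frac1{nb^d}\Big).$$

Moreover, on $\Omega$ and for every $K$, the direct estimator satisfies

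$$E\big((S^1_kl-m(x))^2\mid\mathcal X\big)\le C\Big(b^{2\beta}+\frac1{nb^d}\Big).$$

*Proof.* Given $\mathcal G$, the variables $l_i-u^tM_i$ of label $1$ are independent, with means $r(x_i)$ and variances at most $2v+2L^2\sigma^2$. By (2.5), the variance of $\hat r_6$ is at most $C/(nb^d)$.

For the bias, let $P$ be the Taylor polynomial of $\theta$ at $x$ of degree $\lceil s\rceil-1$. Write $r=F_1+F_2$, where

$$F_1=g\circ P-u^tP,\qquad F_2=g\circ\theta-g\circ P-u^t(\theta-P).$$

All derivatives of $P$ are bounded on $W$ independently of $K$. The chain rule gives $\|F_1\|_\gamma\le C$, so $F_1$ contributes at most $Cb^\gamma$.

For $y$ in the cube we have $|\theta(y)-P(y)|\le Cb^s$. The segment joining these two vectors lies within $Cb^{\min(s,1)}$ of $\theta(x)$. Since $u=g'(\tilde\theta)$, the mean value theorem gives

$$|F_2(y)|\le Cb^s\big(|\tilde\theta-\theta(x)|+b^{\min(s,1)}\big)^\nu.$$

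By (2.4), the contribution of $F_2$ has the same bound. Lemma 2.2 gives the first claim. For the second, repeat the argument with $u=0$ and $|F_2|\le Cb^s$. □

**Point convergence of $m_5$ and $m_6$.**

**Theorem 2.6.** Let $K=K_n$.

(a) If $K=o(n^{1-1/\gamma})$, then $m_5$ satisfies (2.2) for a suitable $p$.

(b) If $\gamma>s$ and $K=o(n)$, then $m_6$ satisfies (2.2) for suitable $p$ and $b$.

The convergence is uniform over all models, points $x$ and weights satisfying (2.1).

*Proof.* By the first part of (2.1), $E((m(x)+\Lambda(x))^2\mid\mathcal X)\le C$. So $\Omega^c$ contributes $O(n^{-2})$ to (2.2).

Put $\eta=K/n^{1-1/\gamma}$ in case (a) and $\eta=K/n$ in case (b). Take $p=\max(\sqrt\eta,1/\log n)$. Then $p\to0$, $\varepsilon\to0$, and $K\le pn$ for large $n$. By Lemma 2.3, it remains to show that $r(x)$ is estimated on $\Omega$ with mean squared error $o(\rho^2)$.

In case (a), $\varepsilon^\gamma\le\eta^{a\gamma/2}\rho=o(\rho)$, and Lemma 2.4 applies.

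In case (b), let $t=\min(\log n,\varepsilon^{-\nu/(2s)})$, which tends to infinity. Choose a dyadic $b\asymp t\,n^{-1/(2s+d)}$. Since $\gamma>s$ and $t\le\log n$, both $b^{2\gamma}$ and $b^{2s+2\nu\min(s,1)}$ are $o(\rho^2)$. Also $b^{2s}\varepsilon^{2\nu}\le C\rho^2\varepsilon^\nu$ and $1/(nb^d)\le C\rho^2t^{-d}$. Lemma 2.5 completes the proof. □

With kernel weights we obtain the formulas of [9, Lemma 2.2], with the same constants, in growing dimension.

**Corollary 2.7.** Let $s=2$ and $\lambda\equiv1$, and let $x$ be a fixed interior point. Let $\omega$ be an even, bounded, compactly supported probability density. Use the Nadaraya–Watson weights for $\omega_h=h^{-d}\omega(\cdot/h)$, with $h\asymp n^{-1/(4+d)}$. Suppose that $B_y=\theta''(y)$ exists near $x$, and that $B_y$ and $C_y$ are continuous at $x$ in operator norm, uniformly in $n$. Then, in either case of Theorem 2.6, the corresponding estimator satisfies

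- $E\hat m(x)-m(x)=\frac{h^2}2\,g'(\theta(x))^t\int\omega(y)\,y^tB_xy\,dy+o(h^2)$,
- $\operatorname{var}\hat m(x)=\frac1{nh^d}\Big(g'(\theta(x))^tC_xg'(\theta(x))\int\omega^2+o(1)\Big)$.

*Proof.* Here $h^2\asymp\rho$ and $1/(nh^d)\asymp\rho^2$. Let $D=n^{-1}\sum\omega_h(x-x_i)$. The weights are $w_i=\omega_h(x-x_i)/(nD)$, taken as zero if $D=0$, so $\sum|w_i|\le1$. By Bernstein's inequality, $|D-1|\le1/\log n$ outside an event of probability $O(n^{-4})$. When this bound holds, $\sum w_i^2\le C\rho^2$.

By Campbell's formulas, the vector $n^{-1}\sum\omega_h(x-x_i)(\theta(x_i)-\theta(x))$ has mean of norm $O(h^2)$ and total variance $O(1/(nh^d))$. Thus (2.1) holds.

When $D>0$, we have $\Lambda(x)=U/D$, where

$$U=n^{-1}\sum\omega_h(x-x_i)\,u_0^t(M_i-\theta(x)),\qquad u_0=g'(\theta(x)).$$

With $f(y)=u_0^t(\theta(x-hy)-\theta(x))$, Campbell's formulas give

$$EU=\int\omega f,\qquad\operatorname{var}U=\frac1{nh^d}\int\omega^2(y)\big(u_0^tC_{x-hy}u_0+f(y)^2\big)\,dy.$$

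These have the stated expansions. When $|D-1|\le1/\log n$, we have $|\Lambda(x)-U|\le C|U|/\log n$. On the exceptional event, the second moment of $\Lambda(x)-U$ given $X$ is at most $C(1+D^2)$, and $ED^4\le C$. Hence $E(\Lambda(x)-U)^2=o(\rho^2)$, and (2.2) gives the result. □

### 2.5. Lower bounds

In this subsection, constants depend only on $d,s,\gamma$, and $n\ge v$. We use Gaussian models: $\lambda\equiv1$, and at location $x$ the variables $M\sim\mathcal N(\theta(x),\sigma^2I)$ and $l\sim\mathcal N(m(x),v)$ are independent.

We need two standard properties of mutual information [2]. For independent $\xi_j$, and for any fixed law $Q$,

$$\sum_jI(\xi_j;Z)\le I(\xi;Z)\le E\,\mathrm{KL}(P_{Z\mid\xi}\,\|\,Q). \tag{2.9}$$

Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ with compact support in $(0,1)^d$ and equal to $1$ on $[1/3,2/3]^d$. Hölder norms will be checked with two remarks. First, if $t\le1$ and $\|F^{(j)}\|\le At^{\alpha-j}$ for $0\le j\le\lceil\alpha\rceil$ on a convex set, then $\|F\|_\alpha\le2A$. Second, if $\chi$ is smooth and all its derivatives decrease rapidly, the derivatives of $z\mapsto\chi(|z|^2)$ are bounded independently of the dimension.

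The following is a form of Assouad's lemma.

**Lemma 2.8.** Consider a prior on models with a common $g$, involving fair bits $\xi_1,\dots,\xi_B$. Suppose that there are disjoint sets $Q_j\subset W$ such that $\xi_j$ determines $m$ on $Q_j$. Suppose that the two possibilities have squared $L^2(Q_j)$-distance at least $A$. If the data $Z$ satisfy $\sum_jI(\xi_j;Z)\le B/4$, then every estimator has Bayes IMSE at least $AB/8$.

*Proof.* Let $P_j=P(\xi_j=1\mid Z)$. The posterior loss on $Q_j$ is at least $A\operatorname{var}(\xi_j\mid Z)=A(\frac14-(P_j-\frac12)^2)$. Pinsker's inequality gives $E(P_j-\frac12)^2\le I(\xi_j;Z)/2$. Now sum over $j$. □

**An unknown direction.** Choose $c_0>0$ so that $g_0(z)=c_0e^{-|z|^2/2}$ satisfies $\|g_0\|_\gamma\le1$ for all $K$.

**Lemma 2.9.** For $g=g_0$, every estimator has maximal IMSE at least $c(V/n)^{2a}$, where

$$V=\min\{v,\ \max(\sigma^2,\sigma^4K/n)\}.$$

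*Proof.* Let $Q_\mu$ be the equal mixture of $\mathcal N(\mu,I)$ and $\mathcal N(-\mu,I)$. With $R=\max(|\mu|,|\mu'|)$, we claim that

$$\mathrm{KL}(Q_\mu\|Q_{\mu'})\le C\min(1,R^2)\,|\mu-\mu'|^2. \tag{2.10}$$

Convexity gives the bound $|\mu-\mu'|^2/2$, so we may suppose $R\le1$. The density of $Q_\mu$ with respect to $\mathcal N(0,I)$ is $q_\mu(y)=e^{-|\mu|^2/2}\cosh(\mu^ty)\ge e^{-1/2}$. Under $\mathcal N(0,I)$, the product $q_\mu q_{\mu'}$ has mean $\cosh(\mu^t\mu')$. Bounding KL by the $\chi^2$-divergence gives

$$\mathrm{KL}(Q_\mu\|Q_{\mu'})\le e^{1/2}\sum_{j\ge1}\frac{|\mu^{\otimes2j}-\mu'^{\otimes2j}|^2}{(2j)!}\le e^{1/2}|\mu-\mu'|^2\sum_{j\ge1}\frac{(2j)^2R^{4j-2}}{(2j)!}.$$

This proves (2.10).

Let $\tau=1/\lceil(n/V)^{1/(2s+d)}\rceil$. Cut $W$ into $B=\tau^{-d}$ cubes with corners $y_j$. Put $\delta=c_1\tau^s$ and

$$f(x)=\tfrac12+\delta\sum_j\xi_j\varphi\Big(\frac{x-y_j}\tau\Big),\qquad\theta(x)=f(x)z.$$

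Here the $\xi_j$ are independent fair bits, and $z$ is independent of them and uniform on $\{\pm K^{-1/2}\}^K$. For small $c_1$ we have $1/2\le f\le1$ and $\|\theta\|_s\le1$. Since $m=c_0e^{-f^2/2}$, we can take $A=c\delta^2\tau^d$ in Lemma 2.8.

Condition on $\xi$ and on the $N$ locations. The vector $(l_i)$ and the $K$ coordinate sequences of $(M_i/\sigma)$ are then independent. Each of these sequences has law $Q_\mu$ with $\mu=(f(x_i))_i/(\sigma\sqrt K)$. Compare with the case $\xi=0$, which gives $\mu'$. We have $R^2\le N/(\sigma^2K)$ and $|\mu-\mu'|^2\le N\delta^2/(\sigma^2K)$. By (2.9) and (2.10),

$$I(\xi;Z)\le C\delta^2E\Big[\frac Nv+\min\Big(\frac N{\sigma^2},\frac{N^2}{\sigma^4K}\Big)\Big]\le\frac{Cn\delta^2}V\le Cc_1^2B.$$

For small $c_1$, Lemma 2.8 gives the lower bound $c\delta^2\ge c'(V/n)^{2a}$. □

**A local model which reads a code.**

**Lemma 2.10.** Let $K\ge2d+16$ and $\varepsilon_0=\min\{1,(\sigma^2K/n)^a\}$. Then $R_M\ge c\varepsilon_0^{2\gamma}$. If $s\ge1$, then also

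$$R_{lM}\ge c\min\big\{\varepsilon_0^{2\gamma},\ (v/n)^{2\gamma/(2\gamma+d)}\big\}.$$

*Proof.* *The prior.* Put $K'=K-d$ and $N=\lfloor K'/8\rfloor\ge K/32$. The Varshamov–Gilbert bound [14, Lemma 2.9] gives at least $2^{K'/8}$ binary words of length $K'$ at mutual Hamming distance at least $K'/8$. So there are unit vectors $z_\xi\in\mathbb R^{K'}$, indexed by $\xi\in\{0,1\}^N$, at mutual distance at least $1/\sqrt2$.

Let $H=1/\lceil(n/(\sigma^2K))^{1/(2s+d)}\rceil$. Then $H^s\ge2^{-s}\varepsilon_0$ and $nH^{2s+d}\le\sigma^2K$. Cut $W$ into blocks of side $H$. Give the block with corner $y$ an independent uniform word $\xi(y)\in\{0,1\}^N$, and on this block put

$$\theta(x)=\Big(c_1x,\ c_1H^s\varphi\Big(\frac{x-y}H\Big)z_{\xi(y)}\Big)\in\mathbb R^d\times\mathbb R^{K'}.$$

Fix $c_1\le1/16$ so small that $\|\theta\|_s\le1$.

Let $Z_y$ consist of the locations and explanatory marks in the block. In (2.9), compare with the law in which the second component of $\theta$ is zero. This gives

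$$I(\xi(y);Z_y)\le c_1^2nH^{2s+d}/(2\sigma^2)\le N/16.$$

For any integer $1\le B\le N$, there are at least $N/(2B)$ disjoint groups of $B$ bits. By (2.9), one of them, which we renumber as $1,\dots,B$, satisfies

$$I\big(\xi_1(y),\dots,\xi_B(y);Z_y\big)\le B/8. \tag{2.11}$$

The same group serves for all blocks, because their laws differ only by known translations.

Choose a smooth $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1/16,\infty)$. Put

$$G_j(z)=\sum_\xi\xi_j\,\chi(|z-z_\xi|^2).$$

The summands have disjoint supports. Hence $G_j(z_\xi)=\xi_j$, and the derivatives of $G_j$ are bounded independently of $K$.

*Explanatory variables only.* Take $B=1$, $\delta=c_2H^{s\gamma}$ and $g(z',z'')=\delta\,G_1(z''/(c_1H^s))$. For small $c_2$ we have $\|g\|_\gamma\le1$. On the middle cube of side $H/3$ of each block, $m=\delta\xi_1(y)$. The blocks are independent, so (2.11) and Lemma 2.8 give $R_M\ge c\delta^2$.

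*All variables.* Let $s\ge1$, and put

$$t=\min\{H^s,(v/n)^{1/(2\gamma+d)}\},\qquad q=\min\{\lceil H/t\rceil,\lfloor N^{1/d}\rfloor\},\qquad B=q^d,\qquad\delta=c_2t^\gamma.$$

Cut the middle cube of block $y$ into $B$ cells of side $\tau=H/(3q)$, with corners $y_1,\dots,y_B$. Since $t\le H$, we have $\tau\ge t/6$. Define

$$\psi_j(x)=\sum_y\varphi\Big(\frac{x-y_j}\tau\Big),\qquad g(z',z'')=\delta\sum_{j=1}^B\psi_j\Big(\frac{z'}{c_1}\Big)G_j\Big(\frac{z''}{c_1H^s}\Big).$$

The $\psi_j$ have disjoint supports, so $\|g^{(k)}\|\le C\delta t^{-k}$ for $k\le\lceil\gamma\rceil$. Thus $\|g\|_\gamma\le1$ for small $c_2$. On cell $j$ of block $y$ we have $m=\delta\xi_j(y)\psi_j$, and $m=0$ outside the cells.

Apply the chain rule for information, and compare the $l_i$ with independent $\mathcal N(0,v)$ variables. This shows that observing the $l_i$ in the block adds at most $nB\tau^d\delta^2/(2v)$ to (2.11). There are two cases.

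- If $q=\lceil H/t\rceil$, then $\tau\le t$, so $n\tau^d\delta^2\le c_2^2nt^{2\gamma+d}\le c_2^2v$.
- Otherwise $\tau^d\le H^d/N$. Since $\delta\le c_2H^s$, we get $n\tau^d\delta^2\le c_2^2\sigma^2K/N\le32c_2^2v$.

For small $c_2$, the total information on the $B$ bits of a block is therefore at most $B/4$. The blocks are again independent. By (2.9) and Lemma 2.8, applied to all $BH^{-d}$ cells,

$$R_{lM}\ge cBH^{-d}\tau^d\delta^2\ge c'\,t^{2\gamma}.\qquad\square$$

### 2.6. Global comparison

**Theorem 2.11.** For large $n$, uniformly in $K\ge1$,

$$R_M(n,K)\asymp n^{-\frac{2s}{2s+d}}+\min\Big\{1,\ \Big(\frac Kn\Big)^{\frac{2s\gamma}{2s+d}}\Big\},$$

$$R_{lM}(n,K)\asymp n^{-\frac{2s}{2s+d}}+\min\Big\{n^{-\frac{2\gamma}{2\gamma+d}},\ \Big(\frac Kn\Big)^{\frac{2s\gamma}{2s+d}}\Big\}.$$

*Proof.* For $K\le n/2$, use $m_5$ with $p=1/2$ and the polynomial weights. By Lemmas 2.1, 2.3, 2.4 and (2.6), its mean squared error is at most $C(\rho^2+(K/n)^{2a\gamma})$ at every $x$. For $K>n/2$, use the zero estimator. This gives the upper bound for $R_M$.

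Next take $S^1_kl$ at the largest permitted level, and set it to zero outside $\Omega$. By Lemma 2.5, its risk is at most $Cn^{-2\beta/(2\beta+d)}\le C(\rho^2+n^{-2\gamma/(2\gamma+d)})$. Since also $R_{lM}\le R_M$, the second upper bound follows.

Lemma 2.9 gives $R_M\ge R_{lM}\ge c\rho^2$. This suffices when $K<2d+16$, because then $(K/n)^{2a\gamma}\le C\rho^2$. It also suffices for $R_{lM}$ when $s<1$, because then $n^{-2\gamma/(2\gamma+d)}\le\rho^2$. Lemma 2.10 covers the remaining cases. □

For $\gamma<s$, the theorem decides between interpolating the inputs of the model and smoothing its output. For example, take $d=s=2$ and $\gamma=3/2$.

| Number of variables | Order of $R_{lM}$ | Attained by |
|---|---|---|
| $K\le n^{1/3}$ | $n^{-2/3}$ | $m_5$ |
| $n^{1/3}\le K\le n^{2/5}$ | $K/n$ | $m_5$ |
| $K\ge n^{2/5}$ | $n^{-3/5}$ | direct smoothing of $l$ |

For $\gamma\ge s$, direct smoothing already has the optimal rate, and the gain from the model lies in the constant, as in [9]. The next theorem shows that the ranges of Theorem 2.6 are exact.

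**Theorem 2.12.** Let $K=K_n$, and let $\Lambda$ be formed with the polynomial weights. Suppose that one of the following holds:

(a) $K\ne o(n^{1-1/\gamma})$ and $R=R_M$;

(b) $K\ne o(n^{1-1/\gamma})$, $\gamma\le s$ and $R=R_{lM}$;

(c) $K\ne o(n)$ and $R=R_{lM}$.

Then for every $A>1$ there are constants $\sigma$ and $v$ such that, for infinitely many $n$,

$$R(n,K)\ge A\,C_*\sigma^{4a}\rho^2\ge A\sup_{\text{models}}E\int_W\Lambda^2.$$

For these $\sigma$ and $v$, no estimator using the corresponding data satisfies (2.2) uniformly over the models and $x\in W$.

*Proof.* Take $v=\sigma^{2\gamma+4}$. In cases (a) and (b), there is $\eta\in(0,1]$ with $K\ge\eta n^{1-1/\gamma}$ along a subsequence. In case (b), we also have $(v/n)^{2\gamma/(2\gamma+d)}\ge(v/n)^{2a}\ge\sigma^{4a\gamma}\rho^2$. Lemma 2.10 therefore gives $R\ge c\eta^{2a\gamma}\sigma^{4a\gamma}\rho^2$ for large $n$ in the subsequence.

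In case (c), $K\ge\eta n$ along a subsequence for some $\eta\in(0,1]$. Then $V\ge\eta\sigma^4$, and Lemma 2.9 gives $R\ge c\eta^{2a}\sigma^{8a}\rho^2$.

The constants $c$, $\eta$ and $C_*$ do not depend on $\sigma$. In each case the exponent of $\sigma$ exceeds $4a$, so a large $\sigma$ gives the first inequality. The second is (2.6). Finally, a uniform version of (2.2) would imply $R\le(C_*\sigma^{4a}+o(1))\rho^2$, a contradiction. □

## 3. EXAMPLE WHEN THE RESPONSE SURFACE IS GAUSSIAN

Take $g=g_0=c_0e^{-|z|^2/2}$, a response which decreases with the distance of $K$ environmental variables from an optimum. We use the Gaussian marks of Section 2.5 and the kernel weights of Corollary 2.7, with $d=2$ and $h\asymp n^{-1/6}$.

**I.i.d. case.** Let $\theta\equiv0$. Then $\Lambda=0$, so (2.2) requires a mean squared error $o(n^{-2/3})$. Given $X$, the vector $\hat\theta(x)$ has law $\mathcal N(0,tI)$ with $t=\sigma^2\sum w_i^2$. With probability tending to one, $t\asymp n^{-2/3}$. The upper bound was shown in Corollary 2.7. The lower bound follows from the Cauchy–Schwarz inequality, since the weights sum to one and $O(nh^2)$ of them are nonzero.

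The plug-in estimator $m_2=g(\hat\theta(x))$ has conditional bias

$$c_0\big((1+t)^{-K/2}-1\big)\le0.$$

Its absolute bias is therefore at least $c\min(1,Kn^{-2/3})$. It can satisfy (2.2) only if $K=o(n^{1/3})$.

For known $\sigma$ and $t<1$, the counterpart of $m_3$ is

$$c_0(1-t)^{-K/2}\exp\Big(-\frac{|\hat\theta(x)|^2}{2(1-t)}\Big).$$

It is conditionally unbiased for every constant $\theta$, and it is the UMVU estimator of the window when the weights are equal. At $\theta=0$, its conditional variance is

$$c_0^2\big((1-t^2)^{-K/2}-1\big)\ge c_0^2Kt^2/2.$$

It can satisfy (2.2) only if $K=o(n^{2/3})$.

**Location-dependent case.** Any $\gamma$ can be used for this surface. By Theorem 2.6, $m_5$ satisfies (2.2) for $K\le n^{1-\delta}$, for any fixed $\delta\in(0,1)$, on taking $\gamma>1/\delta$. The estimator $m_6$ satisfies it for every $K=o(n)$. Both statements are uniform over the fields with $\|\theta\|_2\le L$, and neither uses normality or the covariance matrices of the marks. Theorem 2.12(c) was proved with this same surface, so the limit $K=o(n)$ already occurs for an analytic local model.

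## 4. CONCLUSIONS

Under the assumptions of Section 2.1, the first-order behaviour found in [9] for a fixed number of variables can be kept far beyond the range of the plug-in estimator. From the explanatory variables alone, the limit is $K=o(n^{1-1/\gamma})$, the same as if all $n$ marks were identically distributed. Recording the dependent variable raises the limit to $K=o(n)$ when $\gamma>s$, and leaves it unchanged when $\gamma\le s$.

The estimators use the smoothness indices and the bounds of the model class, and we have not studied their selection from data. The bound on $\theta$ is Euclidean, which is stronger than a common bound on each coordinate. The lower bounds are worst-case statements, so a particular $g$ may allow more variables, for example if it depends on only a few directions.
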